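# Hard Constraints, Vanishing Error: Tight Guarantees for Integer Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A learned policy for a constrained operations problem must turn a continuous target into a feasible integer action. Helm et al. (2026) project the target onto a downward-closed polyhedron and round locally. With $R$ the length of the projection residual, their action is within $\frac12+R$ of the exact integer projection in objective value and within $1+\sqrt{1+2R}$ in distance. **Methodology/results:** Under the same assumptions, we give a polynomial-time mapping with objective gap at most $\sqrt\mu\,(\frac12+R)$. The parameter $\mu$ never exceeds one. It is at most $m/n$ for $n$ equally weighted items with $m$ shared constraints, and it is zero for totally unimodular systems with integer limits. Our distance bound is smaller on every instance. For equal weights and bounded $R$, the mean squared decision distance over any unit cube of targets is $O((m/n)^{1/4})$. None of these rates involves the size of the constraint coefficients. Under standard complexity assumptions, both the objective gap and the mean squared distance are of optimal order. **Managerial implications:** When many items share few resources, two linear programs deliver almost the decision of an integer program. Local rounding can retain its full worst-case error with only two resources.

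## 1. Introduction

Neural policies propose real-valued actions, but production decisions are integer and compete for materials and capacity. The natural remedy is to implement the feasible integer action nearest to the proposal. Computing this *exact integer projection* is NP-hard, and training would require it at every simulated state.

Helm, Doerr, Gijsbrechts, and Minner (2026) use a quadratic program (QP) followed by a greedy integer mapping instead. Their main guarantee, Proposition 1 of their paper, bounds the resulting error. On its scale, however, an error of one corresponds to being one unit off on *every* item. The guarantee is also the same whether the items share two resources or thousands.

We show that the error of their mapping can indeed be this large with two resources, and that a different mapping avoids it. Our *vertex mapping* minimizes the piecewise-linear interpolation of the projection objective and rounds a vertex solution. Its error is governed by $\mu\in[0,1]$, the largest total weight of the fractional coordinates of such a vertex. Table 1 compares the guarantees.

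**Table 1.** Error relative to the exact integer projection. The last column assumes equal weights, bounded $R$, and $m\le n$ shared constraints.

| Measure | Helm et al. | Vertex mapping | Order |
|---|---|---|---|
| Objective gap | $\frac12+R$ | $\sqrt\mu\,(\frac12+R)$ | $(m/n)^{1/2}$ |
| Decision distance | $1+\sqrt{1+2R}$ | $\frac12+\sqrt{\frac14+\sqrt\mu\,(1+2R)}$ | $1$ |
| Mean squared distance over a unit cube | need not vanish | Theorem 1(iii) | $(m/n)^{1/4}$ |

We make three contributions:

- We improve both error bounds without adding assumptions, and we add a distance bound that vanishes for typical targets (Theorem 1). For a bounded number of shared constraints, any fixed accuracy is attainable in polynomial time under arbitrary weights (Corollary 1).
- We strengthen the completeness and frontier guarantees of Helm et al. (Proposition 1) and show that local rounding cannot achieve vanishing error (Proposition 2).
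- We prove matching lower bounds for all polynomial-time mappings (Theorem 2).

## 2. Literature

We draw on work about feasibility layers (Section 2.1), rounding for separable programs (Section 2.2), and proximity (Section 2.3).

### 2.1 Feasibility Layers

Amos and Kolter (2017) differentiate through QPs, and Bengio et al. (2013) pass surrogate gradients through discrete operations. Helm et al. (2026) combine these tools for sequential decisions with interdependent constraints. Their work is the closest to ours, and we adopt its model and error measures.

### 2.2 Rounding for Separable Programs

The algorithmic ingredients of our mapping are classical. Piecewise-linear interpolation solves separable convex integer programs exactly under total unimodularity (Meyer 1977, Hochbaum and Shanthikumar 1990). Frieze and Clarke (1984) treat important knapsack items exactly and round down the few fractional coordinates of a vertex. The second inequality of Theorem 1(i) and Corollary 1 apply their idea. The small linear formulation of the interpolated square uses reflections (Kaibel and Pashkovich 2011). Versions of it appear in Beach et al. (2022) and Bhardwaj and Narayanan (2026).

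Shapley–Folkman arguments also exploit a small number of coupling constraints (Aubin and Ekeland 1976, Udell and Boyd 2016, Vujanic et al. 2016, Dey and Xu 2026). Their guarantees involve quantities such as the nonconvexity or range of the objective terms, a Slater margin, or a perturbed right-hand side.

### 2.3 Proximity and Random Objectives

Worst-case bounds on the distance between continuous and integer optima depend on subdeterminants or coefficient sizes (Granot and Skorin-Kapov 1990, Eisenbrand and Weismantel 2020). Probabilistic analyses instead count variables with small reduced cost, typically for random constraint coefficients or a single constraint (Dyer and Frieze 1989, Beier and Vöcking 2004, Dey et al. 2021). We borrow this counting strategy. We also use the device of varying one objective coefficient at a time, familiar from the isolation lemma (Mulmuley et al. 1987).

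### 2.4 Research Gap

To our knowledge, earlier work gives no vanishing error bounds in terms of the QP residual for arbitrary coefficients and unbounded integer ranges. Nor does it identify the best error attainable in polynomial time. Our new steps are a bound on the linear programming (LP) prices in terms of $R$, an estimate for near-ties that tolerates degeneracy, and the matching reductions.

## 3. Preliminaries

### 3.1 Problem Setting

We fix a state and omit the time index. The relaxed action set is $\mathcal A^{\rm rel}=\{v\in\mathbb R^n_{\ge0}:Av\le r\}$, and the feasible actions are $\mathcal A=\mathcal A^{\rm rel}\cap\mathbb Z^n$.

**Assumptions.** As in Helm et al., $\mathcal A^{\rm rel}$ is nonempty and downward closed: $v\in\mathcal A^{\rm rel}$ and $0\le v'\le v$ imply $v'\in\mathcal A^{\rm rel}$.

**Objective.** Weights $w_i>0$ with $\sum_iw_i=1$ define $\langle v,v'\rangle=\sum_iw_iv_iv'_i$ and the associated norm $\|\cdot\|$. For a target $z\in\mathbb R^n_{\ge0}$, let $f(v)=\frac12\|v-z\|^2$. Let $x^*$ minimize $f$ over $\mathcal A^{\rm rel}$, let $x^I$ be any minimizer over $\mathcal A$, and put $R=\|z-x^*\|$.

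**Normal form.** Replacing the negative entries of $A$ by zero leaves $\mathcal A^{\rm rel}$ unchanged. Indeed, a feasible point remains feasible when we zero the coordinates on which a given row is negative. Rows with one positive entry are then bounds $v_i\le u_i$, which we round down so that $u_i\in\mathbb N_0\cup\{\infty\}$. The $m$ rows with at least two positive entries are the *shared constraints* $Bv\le b$. The polyhedron
$$\mathcal Q=\{v:0\le v\le u,\ Bv\le b\}\subseteq\mathcal A^{\rm rel}$$
has $\mathcal A$ as its set of integer points. Moreover, $B\ge0$ and $Bx^*\le b$.

### 3.2 The Local Integer Mapping

The mapping of Helm et al. starts at $\lfloor x^*\rfloor$ and visits the items by decreasing score. It accepts each unit increment that is feasible and does not increase $f$. The score of item $i$ is its one-step gain $w_i(z_i-\lfloor x_i^*\rfloor-\frac12)$ minus its dual charge. By stationarity of the QP, that charge is $w_i(z_i-x_i^*)$, so the score equals
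$$w_i\big(x_i^*-\lfloor x_i^*\rfloor-\tfrac12\big).\tag{1}$$
For the output $x^{\rm IM}$, they prove
$$f(x^{\rm IM})-f(x^I)\le\tfrac12+R,\qquad\|x^{\rm IM}-x^I\|\le1+\sqrt{1+2R}.\tag{2}$$
Their relative bounds follow on dividing by $f(x^I)\ge R^2/2$ and by $R$, respectively.

## 4. Integer Projection by Vertex Rounding

Section 4.1 defines the mapping, Section 4.2 states its guarantees, and Section 4.3 gives the lower bounds. The proofs are in the Appendix.

### 4.1 The Vertex Mapping

Let $\varphi$ be the piecewise-linear interpolation of $t^2/2$ at the integers, and define
$$\bar f(v)=\tfrac12\|z\|^2+\sum_iw_i\big(\varphi(v_i)-z_iv_i\big).$$
The function $\bar f$ is convex, satisfies $\bar f\ge f$, and equals $f$ on $\mathbb Z^n$. It is affine on each *cell* $a+[0,1]^n$ with $a\in\mathbb N_0^n$. A *cell vertex* is a vertex of the intersection of $\mathcal Q$ with a cell. Write $S(y)=\{i:y_i\notin\mathbb Z\}$.

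The vertex mapping has two steps.

1. Find a cell vertex $y$ that minimizes $\bar f$ over $\mathcal Q$.
2. Starting from $\lfloor y\rfloor$, visit $S(y)$ once in index order. Accept each unit increment that is feasible and does not increase $f$.

Its output $x$ is feasible by downward closure. Two parameters, both independent of the target, control its error:
$$\mu=\max_{y\text{ cell vertex}}\ \sum_{i\in S(y)}w_i,\qquad \nu=\max\Big\{\sum_{i\in S}w_i:\text{the columns }S\text{ of }B\text{ are linearly independent}\Big\}.$$
The mapping does not need to know either parameter. The next two lemmas collect standard facts, with $w_{\max}=\max_iw_i$.

**Lemma 1 (Fractional weight).**

(a) *We have $\mu\le\nu\le\min\{1,\,m\,w_{\max}\}$.*

(b) *If $B$ is totally unimodular and $b$ is integer, then $\mu=0$.*

(c) *If all but $m'$ rows of $B$ are indicator vectors of a laminar family and have integer right-hand sides, then $\mu\le2m'w_{\max}$.*

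**Lemma 2 (Computation).** *Step 1 can be carried out by two LPs, each with $O(\sum_i\log(2+z_i))$ variables. The mapping therefore runs in polynomial time on rational data.*

### 4.2 Theoretical Guarantees

Our main result scales the objective bound in (2) by $\sqrt\mu$ and transfers this gain to the decision.

**Theorem 1 (Error of the vertex mapping).** *Let $\Lambda=\sqrt\mu\,(\frac12+R)$. For every exact integer projection $x^I$, the following hold.*

(i) *Objective gap.*
$$f(x)-f(x^I)\le\Lambda,\qquad\|x-z\|\le\|x^I-z\|+\sqrt\mu.$$

(ii) *Decision distance.*
$$\|x-x^I\|\le\tfrac12+\sqrt{\tfrac14+2\Lambda}.$$

(iii) *Mean decision distance. Suppose the coordinates of $z$ are independent, and each has a density at most $\beta$ supported on an interval of length one. Then*
$$\mathbb E\|x-x^I\|^2\le\nu+2\sqrt{\beta\,\mathbb E\Lambda}+3\,\mathbb E\Lambda.$$

Part (i) also multiplies the relative objective bound of Helm et al. by $\sqrt\mu$. Part (ii) is strictly smaller than the distance bound in (2) for every $R$, even when $\mu=1$.

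A worst-case distance bound valid for every $x^I$ cannot vanish. Without constraints and with $z=\frac12\mathbf 1$, every point of $\{0,1\}^n$ is an exact projection, and every action has distance at least one from one of them. Part (iii) shows that such ties matter little on average. Since $x-x^I$ is integer, it also bounds the expected weight of the items on which the two actions differ.

The idea of the proof is that rounding an item costs at most its LP price, and that the relevant prices have norm at most $\frac12+R$. Changing any other item costs its reduced cost, which is rarely small.

If a few items carry much of the weight, $\mu$ can be large even for small $m$. Treating those items exactly removes this obstacle. A *cluster* is a connected component of the item–constraint graph of $B$.

**Corollary 1 (Arbitrary weights).** *Fix $\bar m\ge1$ and $\varepsilon\in(0,1]$. If every cluster has at most $\bar m$ shared constraints, one can compute in polynomial time an action $x'\in\mathcal A$ with*
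$$\|x'-z\|\le\|x^I-z\|+\varepsilon,\qquad f(x')-f(x^I)\le\varepsilon\big(R+\tfrac32\big).$$

Helm et al. also show that each feasible action has a preimage of positive measure, and that some unit increment of the output is infeasible if $z_i-x_i^*>\frac12$ for all $i$. The vertex mapping has both properties in stronger form.

**Proposition 1 (Completeness and frontier selection).**

(a) *If $q\in\mathcal A$ and $|z_i-q_i|<\frac12$ for all $i$, then $x=q$.*

(b) *If $R>\frac12$, then $x+e_i\notin\mathcal A$ for some $i$.*

(c) *If the single-item bounds are already integer, then $\|x-x^*\|\le1$.*

The bound in (c) is the one that holds for $x^{\rm IM}$. Under its hypothesis, a policy that uses QP sensitivities in its backward pass keeps the same bound on the mismatch between the implemented and the differentiated action.

### 4.3 Lower Bounds

A sharper analysis of the local mapping could not give Theorem 1.

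**Proposition 2 (Limits of local rounding).** *There are instances with equal weights and $n\to\infty$ of each of the following kinds.*

(a) *For any $\rho\ge0$: $m=2$, $R\le\rho$, and $f(x^{\rm IM})-f(x^I)\to\frac12+\rho$.*

(b) *$m=2$, $z$ is uniform on $[1,2]^n$, and $\liminf\mathbb E\|x^{\rm IM}-x^I\|^2\ge\frac14$.*

(c) *$m=1$, $R=0$, and every feasible $x'\ge\lfloor x^*\rfloor$ has $f(x')-f(x^I)\ge\frac1{16}-o(1)$.*

For the vertex mapping, the corresponding errors are $O(n^{-1/2})$ in (a) and (c), and $O(n^{-1/4})$ in (b).

We next consider all polynomial-time mappings to feasible actions. A mapping accesses a real-valued target through its binary digits.

**Theorem 2 (Optimality).** *There is an absolute constant $c>0$ with the following property. Fix a rational $\mu_0\in(0,1]$ and $\rho\ge0$, and put $\Lambda_0=\sqrt{\mu_0}\,(\frac12+\rho)$. Consider instances with equal weights, $\nu\le\mu_0$, and $R\le\rho$. Let $x'$ be the output of a polynomial-time mapping.*

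(a) *Unless $\mathrm P=\mathrm{NP}$, neither of the following can be guaranteed for any $\varepsilon>0$:*
$$\|x'-z\|\le\|x^I-z\|+\sqrt{\mu_0}-\varepsilon,\qquad f(x')-f(x^I)\le\sqrt{\mu_0}\,\rho+\tfrac12\mu_0-\varepsilon.$$

(b) *Unless $\mathrm P=\mathrm{NP}$, the bound $f(x')-f(x^I)\le c\Lambda_0$ cannot be guaranteed.*

(c) *Let $\rho\ge3$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the bound*
$$\mathbb E\|x'-x^I\|^2\le c\big(\sqrt{\Lambda_0}+\Lambda_0\big)$$
*cannot be guaranteed for targets uniform on a unit cube on which $R\le\rho$.*

Thus the additive term $\sqrt\mu$ in Theorem 1(i) is the exact approximation threshold. The objective bound is optimal up to an absolute factor for all $\mu_0$ and $\rho$, and its coefficient of $R$ is exact. For $\rho\ge3$, Theorem 1(iii) gives at most $3(\sqrt{\Lambda_0}+\Lambda_0)$, which matches (c). Finally, the case $\mu_0=1$ shows that $\frac12+R$ cannot be lowered to a smaller function of $R$ alone.

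## 5. Production–Inventory Networks

In production planning, the rows of $B$ describe shared components and resources, and their right-hand sides are integer. Three cases illustrate the guarantees.

First, let $n$ products draw on $m$ resources at arbitrary nonnegative rates. If the weights differ by at most a factor $\kappa$, then $\mu\le\nu\le\kappa m/n$. For fixed $m$ and $\kappa$ and bounded $R$, the objective gap and the mean decision distance vanish as the assortment grows.

Second, suppose that unit material requirements form a laminar family. By Lemma 1(c), only the capacity rows count toward the objective bound, however many components there are.

Third, consider the 3-item instances, the ASML instances, and the noncyclic 10-item and 40-item instances of Helm et al. In their item numbering, every shared row is the indicator of an interval. Such matrices are totally unimodular, so the vertex mapping returns an exact integer projection at every state and target.

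## 6. Conclusion

The error of efficient integer projection is governed by the weight of the items that can be fractional at the same time. The vertex mapping attains the optimal order of error in this weight while preserving completeness and frontier selection. Our results concern the projection step. We report no training experiments, and the effect of a more accurate projection on inventory cost remains an empirical question.

## Appendix: Proofs

Both $f$ and $\bar f$ increase strictly in coordinate $i$ beyond $\lceil z_i\rceil$. By downward closure, the points $x^*$, $x^I$, and $y$ lie below $\lceil z\rceil$, and so does $x\le\lceil y\rceil$. We may therefore cap each $u_i$ at any integer that is at least $\lceil z_i\rceil$, and we assume that $u$ is finite. For random targets we use one cap for the entire support.

### Proof of Lemma 1

Let $y$ be a cell vertex, let $S=S(y)$, and let $\tilde B$ consist of the rows of $B$ that are tight at $y$. Suppose $\tilde B\xi=0$ for some $\xi\ne0$ supported on $S$. Since $u$ is integer, both $y\pm\delta\xi$ lie in $\mathcal Q$ and in the cell for small $\delta>0$, a contradiction. Hence the columns $S$ of $\tilde B$ have rank $|S|$, which gives (a).

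Part (b) holds because a totally unimodular system with integer right-hand sides and integer bounds has integer vertices.

For (c), remove from each tight laminar set its maximal tight proper subsets. The resulting parts are disjoint, their indicators span the tight laminar rows, and $y$ has an integer sum on each part. A part that meets $S$ therefore contains at least two elements of $S$. The rank condition gives $|S|\le|S|/2+m'$. ∎

### Proof of Lemma 2

For an integer $a$, we have $\varphi(t)=\varphi(|t-a|)+at-a^2/2$, because both sides agree at the integers and are affine between them. Also, $\varphi$ increases on $[0,\infty)$ and equals $t/2$ on $[0,1]$. For $t_0\in[0,2^L]$ and $a_j=2^{L-j}$, induction on $L$ gives
$$\varphi(t_0)=\min\Big\{\tfrac12t_L+\sum_{j=1}^L\big(a_jt_{j-1}-\tfrac12a_j^2\big):\ |t_{j-1}-a_j|\le t_j\le a_j,\ \ j=1,\dots,L\Big\}.$$
Applied to each coordinate, this expresses $\min_{\mathcal Q}\bar f$ as an LP of the stated size. Choose a cell containing its solution. Since $\bar f$ is affine there, a second LP returns an optimal cell vertex. ∎

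### Prices of the interpolated problem

For $\pi\in\mathbb R^m_{\ge0}$, define the item prices $s_i=[B^\top\pi]_i/w_i\ge0$ and the net targets $p_i=z_i-s_i$. Put
$$h_i(p)=\max_{0\le t\le u_i}\big(pt-\varphi(t)\big),\qquad\psi(\pi)=b^\top\pi+\sum_iw_ih_i(p_i).$$
The function $h_i$ is convex and piecewise linear. Its slopes are $0,1,\dots,u_i$ and its *breakpoints* are $\frac12,\frac32,\dots,u_i-\frac12$. For $v\in\mathcal Q$, direct substitution gives
$$\bar f(v)-\tfrac12\|z\|^2+\psi(\pi)=\pi^\top(b-Bv)+\sum_iw_i\big[h_i(p_i)-p_iv_i+\varphi(v_i)\big],\tag{3}$$
and every term on the right is nonnegative.

By LP duality, $\psi$ attains its minimum over $\pi\ge0$, and at a minimizer the left side of (3) vanishes for $v=y$. From now on, $\pi$ is the minimizer of least Euclidean norm. It follows that $\pi^\top(b-By)=0$ and that $y_i$ maximizes $p_it-\varphi(t)$ on $[0,u_i]$. This function is affine between integers, so $\lfloor y_i\rfloor$, $\lceil y_i\rceil$, and $x_i$ are maximizers too. Its one-sided derivatives give
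$$y_i>0\ \Rightarrow\ y_i\le p_i+\tfrac12,\qquad i\in S(y)\ \Rightarrow\ p_i=\lfloor y_i\rfloor+\tfrac12.\tag{4}$$
Finally, $Bx^*\le b$ implies
$$\langle s,y-x^*\rangle=\pi^\top(b-Bx^*)\ge0.\tag{5}$$

### Proof of Theorem 1, part (i) (objective gap)

Let $\hat s_i=s_i$ if $y_i>0$, and $\hat s_i=0$ otherwise. Coordinates with $y_i=0$ contribute nonpositively to (5). By (4) and Cauchy–Schwarz,
$$0\le\langle\hat s,y-x^*\rangle\le\big\langle\hat s,\,z-x^*+\tfrac12\mathbf 1\big\rangle-\|\hat s\|^2\le\|\hat s\|\big(R+\tfrac12\big)-\|\hat s\|^2.$$
Hence $\|\hat s\|\le R+\frac12$.

For $i\in S(y)$, the slope of $\bar f$ in coordinate $i$ on $[\lfloor y_i\rfloor,\lceil y_i\rceil]$ is $w_i(\lfloor y_i\rfloor+\frac12-z_i)$, which equals $-w_is_i$ by (4). Since $\|y-\lfloor y\rfloor\|\le\sqrt\mu$, we obtain
$$f(x)-\bar f(y)\le f(\lfloor y\rfloor)-\bar f(y)=\langle\hat s,y-\lfloor y\rfloor\rangle\le\Lambda.\tag{6}$$
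The first claim follows from $\bar f(y)\le f(x^I)$. For the second, $f(y)\le\bar f(y)\le f(x^I)$ gives
$$\|x-z\|\le\|\lfloor y\rfloor-z\|\le\|y-z\|+\sqrt\mu\le\|x^I-z\|+\sqrt\mu.\qquad∎$$

### Proof of Theorem 1, part (ii) (decision distance)

Put $d=x^I-x$. Let $\tau_i$ be the smaller of $\frac12$ and the distance from $p_i$ to the breakpoints of $h_i$, with $\tau_i=\frac12$ if there are none. Since $x_i$ attains $h_i(p_i)$, the $i$th bracket in (3) at $v=x^I$ equals
$$\gamma_i=\tfrac12d_i^2+d_i(x_i-p_i).$$
If $d_i>0$, then $x_i+\frac12$ is a breakpoint and is at least $p_i$, so $x_i-p_i\ge\tau_i-\frac12$. If $d_i<0$, then $x_i-\frac12$ is a breakpoint and is at most $p_i$, so $p_i-x_i\ge\tau_i-\frac12$. Together with (3), (6), and $f(x^I)\le f(x)$, this gives
$$\gamma_i\ge\tfrac12\big(d_i^2-|d_i|\big)+\tau_i|d_i|,\qquad\sum_iw_i\gamma_i\le f(x^I)-\bar f(y)\le\Lambda.\tag{7}$$
Because $\sum_iw_i|d_i|\le\|d\|$, we get $\|d\|^2-\|d\|\le2\Lambda$. Solving this inequality proves the claim. ∎

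### Proof of Theorem 1, part (iii) (mean decision distance)

There are finitely many candidates for $y$ and $x^I$, and two candidates tie only on a hyperplane of targets. Thus $d$ is almost surely unique and is measurable. The vector $\pi$ is measurable because it is the limit, as $\delta\downarrow0$, of the minimizers of $\psi(\pi)+\delta\pi^\top\pi$, which are continuous in $z$.

*Step 1: exact ties have weight at most $\nu$.* Let $S$ index linearly dependent columns, and fix $\xi\ne0$ supported on $S$ with $B\xi=0$. Then
$$\sum_{i\in S}w_i\xi_i(z_i-p_i)=\pi^\top B\xi=0.$$
If $\tau_i=0$ for all $i\in S$, each of these $p_i$ is a half-integer, so $z$ lies in a fixed countable union of hyperplanes. There are finitely many sets $S$. Almost surely, therefore,
$$\sum_{i:\,\tau_i=0}w_i\le\nu.\tag{8}$$

*Step 2: near-ties are rare.* We claim that
$$\Pr(0<\tau_i<t)\le2\beta t\qquad(t>0).\tag{9}$$
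Since $\beta\ge1$, we may assume $t<\frac12$. Fix all target coordinates except $z_i$, and let $z_i$ range over $\mathbb R$ with $u$ fixed. For $k=0,\dots,u_i$, let $J_k$ be the maximal open interval on which $h_i$ has slope $k$, and put $I_k=\{z_i:p_i\in J_k\}$. The sets $I_k$ are disjoint.

Consider the convex function
$$\psi_k(\pi')=b^\top\pi'+\sum_{j\ne i}w_jh_j\big(z_j-[B^\top\pi']_j/w_j\big)-k[B^\top\pi']_i,$$
which does not depend on $z_i$. Near any $\pi'$ with $z_i-[B^\top\pi']_i/w_i\in J_k$, the functions $\psi$ and $\psi_k$ differ by a constant. Being the least-norm minimizer of a convex function over the orthant is a local property. Such a $\pi'$ is therefore the least-norm minimizer of $\psi$ if and only if it is that of $\psi_k$.

Consequently, if $I_k$ is nonempty, then $\psi_k$ has a least-norm minimizer $\pi^k$, and
$$I_k=[B^\top\pi^k]_i/w_i+J_k,$$
with $\pi=\pi^k$ throughout $I_k$. The nonempty $I_k$ are thus disjoint intervals of length at least one. The event $0<\tau_i<t$ places $z_i$ inside one of them, within distance $t$ of an endpoint.

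The finite left endpoints are at least one apart. A given unit interval meets at most two of their right-hand neighborhoods of length $t$, in total length at most $t$. The same holds for the right endpoints. The density bound now gives (9).

*Step 3: combining the estimates.* For a nonzero integer $d_i$, the inequality $(|d_i|-1)(|d_i|-2)\ge0$ and (7) give
$$d_i^2\le1+\tfrac32\big(d_i^2-|d_i|\big)\le1+3\gamma_i.$$
In this case also $\tau_i\le\gamma_i$, so $1\le\gamma_i/t+(1-\tau_i/t)^+$ for every $t>0$. Hence, for all $i$,
$$d_i^2\le(3+1/t)\gamma_i+(1-\tau_i/t)^+.$$
By (9),
$$\mathbb E\big[(1-\tau_i/t)^+\mathbf 1_{\{\tau_i>0\}}\big]=\frac1t\int_0^t\Pr(0<\tau_i<t')\,dt'\le\beta t.$$
Summing with the weights and using (7) and (8) yields
$$\mathbb E\|d\|^2\le(3+1/t)\,\mathbb E\Lambda+\nu+\beta t.$$
Taking the infimum over $t>0$ completes the proof. ∎

### Proof of Corollary 1

Let $K=\lceil\bar m/\varepsilon^2\rceil$. In each cluster, require the $K$ heaviest items to be integer, or all items if there are fewer. Minimize $\bar f$ cluster by cluster using the formulation of Lemma 2. This takes polynomial time, because mixed-integer linear programs with a fixed number of integer variables are polynomially solvable (Lenstra 1983).

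Fix these integer values and move to an optimal cell vertex in the remaining variables. Call the resulting point $y'$. By the rank argument of Lemma 1, each cluster has at most $\bar m$ fractional items. Each of them carries at most a fraction $1/K$ of the cluster's weight.

Thus $x'=\lfloor y'\rfloor$ satisfies $\|x'-y'\|\le\varepsilon$. Since $f(y')\le\bar f(y')\le f(x^I)$, the first claim follows. The second follows by squaring and using $\|x^I-z\|\le\|\lfloor x^*\rfloor-z\|\le R+1$. ∎

### Proof of Proposition 1

(a) The point $q$ is the unique unconstrained minimizer of $\bar f$, so $x=y=q$.

(b) Suppose that every $x+e_i$ is feasible. For $i\in S(y)$, (4) gives $z_i\ge\lfloor y_i\rfloor+\frac12$, so the increment considered in Step 2 does not increase $f$. It cannot have been rejected as infeasible, since $x+e_i$ would then be infeasible by downward closure. Hence $x=\lceil y\rceil$, and the box $[\lfloor y\rfloor,\lceil y\rceil]$ lies in $\mathcal Q$.

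Since $y$ is a cell vertex, this forces $S(y)=\emptyset$ and $x=y$. Optimality of $y$ and feasibility of $x+e_i$ give $z_i\le x_i+\frac12$ for all $i$. The componentwise minimum of $x$ and $z$ is then relaxed feasible and within distance $\frac12$ of $z$. Thus $R\le\frac12$.

(c) Here $x^*\le u$. Let $\hat p_i$ be $p_i$ clipped to $[0,u_i]$. Every maximizer of $p_it-\varphi(t)$ on this interval is within $\frac12$ of $\hat p_i$, so $\|y-\hat p\|\le\frac12$ and $\|x-\hat p\|\le\frac12$.

If $p_i<0$ then $y_i=0$, and if $p_i>u_i$ then $y_i=u_i$. Hence $\langle p-\hat p,x^*-y\rangle\le0$. With (5), this gives $\langle z-\hat p,x^*-y\rangle\le0$. Subtracting the projection inequality $\langle z-x^*,x^*-y\rangle\ge0$ yields $\langle x^*-\hat p,x^*-y\rangle\le0$. Therefore $\|x^*-\hat p\|\le\|y-\hat p\|\le\frac12$, and the triangle inequality proves the claim. ∎

### Proof of Proposition 2

Index the items by $0,\dots,N$, so that $n=N+1$. For (a) and (b), use the constraints
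$$\sum_{i\ge1}v_i\le K,\qquad N^2v_0+\sum_{i\ge1}v_i\le N^2.$$
Suppose that $\frac12<x_0^*<1$ and $x_i^*<x_0^*$ for all $i\ge1$. By (1), the local mapping increments item $0$ first. This exhausts the second resource, so $x^{\rm IM}=e_0$.

(a) Take $K=N-1$, $z_0=1-K/N^2$, and $z_i=1-1/N+\rho$ for $i\ge1$. The point $z-\rho(0,1,\dots,1)$ makes both constraints tight, and its residual is a nonnegative multiple of the first row. It therefore equals $x^*$. Hence $R\le\rho$ and $x^{\rm IM}=e_0$.

Comparing with one unit each of $N-1$ other items gives
$$f(x^{\rm IM})-f(x^I)\ge\frac{(N-1)(\rho+\frac12-\frac1N)-\frac12}{N+1}\longrightarrow\tfrac12+\rho.$$
The matching upper bound is (2).

(b) Take $N=4K$, and let $\vartheta$ solve $\sum_{i\ge1}(z_i-\vartheta)^+=K$. By the law of large numbers, $\vartheta\to2-1/\sqrt2>\frac54$ in probability. When $\vartheta\ge\frac54$, the QP solution is
$$x_0^*=1-\tfrac1{4N},\qquad x_i^*=(z_i-\vartheta)^+\le\tfrac34.$$
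This is certified by the nonnegative multipliers $\lambda_2=(z_0-x_0^*)/N^2$ and $\lambda_1=\vartheta-\lambda_2$ for the objective $nf$. Hence $x^{\rm IM}=e_0$ with probability tending to one.

The first unit of any item lowers $nf$ by between $\frac12$ and $\frac32$. For $K>3$, it follows that $x_0^I=0$ and $\sum_{i\ge1}x_i^I=K$. Thus $\|e_0-x^I\|^2\ge K/n\to\frac14$.

(c) Take $N=4K$, the single constraint $Kv_0+\sum_{i\ge1}v_i\le4K$, and $z=(1,\frac34,\dots,\frac34)$. Then $x^*=z$. A feasible action with $x_0'\ge1$ has at least $K$ zero coordinates, so $nf(x')\ge\frac9{32}K+\frac3{32}K$. The feasible action $(0,1,\dots,1)$ has $nf=\frac12+\frac4{32}K$. The gap is at least $(K/4-\frac12)/n\to\frac1{16}$. ∎

### Proof of Theorem 2, part (a) (exact thresholds)

We use the following result of Dinur et al. (2005). It is Theorem 4.1 with Lemmas 4.2 and 4.3 in the arXiv version, made unweighted by duplicating vertices as they describe.

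> For every $\eta\in(0,\frac12)$ there is an integer $k\ge1/\eta$ for which it is NP-hard to distinguish $k$-uniform hypergraphs on $N$ vertices with independence number $\alpha\ge(1-\eta)N$ (*yes*) from those with $\alpha\le\eta N$ (*no*).

Taking disjoint copies makes $N$ as large as needed. In all three reductions, $i$ indexes vertex items and $j$ indexes additional items.

Let $n=\lceil N/\mu_0\rceil$. The additional items have target and upper bound zero. For the vertices, impose
$$v_i\le1,\qquad\sum_{i\in e}v_i\le k-1\quad\text{for every edge }e.\tag{10}$$
Feasible actions correspond to independent sets, and $\nu\le N/n\le\mu_0$.

Choose a rational $\sigma\ge0$ with $\rho/\sqrt{\mu_0}-\eta\le\sigma\le\rho/\sqrt{\mu_0}$. Give every vertex the target $\zeta=1-\eta+\sigma>\frac12$. Setting all vertex coordinates to $1-\eta$ is relaxed feasible, so $R\le\sqrt{N/n}\,\sigma\le\rho$. Moreover,
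$$\|x^I-z\|^2=\frac{\alpha(\zeta-1)^2+(N-\alpha)\zeta^2}{n}.$$
For small $\eta$ and large $N$, the distance $\|x^I-z\|$ is arbitrarily close to $\rho$ in the yes case and to $\rho+\sqrt{\mu_0}$ in the no case. The corresponding limiting values of $f$ differ by $\sqrt{\mu_0}\,\rho+\mu_0/2$. Under either guarantee, evaluating $f(x')$ would distinguish the two cases. ∎

### Proof of Theorem 2, part (b) (objective gap)

Part (a) covers $\rho\ge1$. For $\rho<1$, it suffices to prove a threshold of order $\sqrt{\mu_0}$ with $R=0$.

Fix $\eta=\frac14$ and the corresponding $k$. Put $T=\lceil\mu_0^{-1/2}\rceil$, $K=4NT$, and $M=4kTK$. Add $M$ items with upper bound $1$ and target $\frac34$, and give each vertex the target $T$. With $\ell(v)=M-\sum_jv_j$, impose
$$v_i\le1+\frac{\ell(v)}K,\qquad\sum_{i\in e}v_i\le k-1+\frac{\ell(v)}K\quad\text{for every edge }e.$$
After moving the variables to the left, all coefficients are nonnegative. Since $\ell(z)/K=kT$, the target is relaxed feasible and $R=0$. The additional items have identical columns and $n=N(1+16kT^2)$, so $\nu\le(N+1)/n\le T^{-2}\le\mu_0$.

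Take a feasible action $v$ and let $g=\lfloor\ell(v)/K\rfloor$. Replace each vertex coordinate by $(v_i-g)^+$ and set all additional items to one. The new vertex coordinates are binary. They form an independent set because $k(g+1)>k-1+g$, so the new action is feasible.

The change on the additional items lowers $nf$ by $\ell(v)/4\ge gNT$. Each of the at most $gN$ removed vertex units raises $nf$ by at most $T$. Some optimal action therefore has the new form, and
$$nf(x^I)=\tfrac12NT^2+\tfrac1{32}M-\big(T-\tfrac12\big)\alpha.$$
The optimal values in the yes and no cases differ by at least
$$\frac{NT}{4n}\ge\frac1{68kT}\ge\frac{\sqrt{\mu_0}}{136k}.$$
Since $k$ is an absolute constant, the claim follows. ∎

### Proof of Theorem 2, part (c) (mean decision distance)

*Step 1: the instance.* Fix $\eta=\frac18$. Put $a=\lceil2/\mu_0\rceil$, $M=aN$, and $T=\lfloor\rho\sqrt a/4\rfloor\ge1$. Choose a rational $\theta>0$ with
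$$\frac T{64a}\le\theta^2\le\frac T{32a},$$
and let $U=\lceil2\theta\rceil$. From $T\ge\rho\sqrt a/8$, $a\le3/\mu_0$, and $\rho\ge3$, we get $\Lambda_0\le1100\,\theta^2$.

Add $M$ items with upper bound $U$. Impose (10) and the packing constraint
$$\ell(v):=UM-\sum_jv_j\ \ge\ \theta a\sum_iv_i.$$
Again $\nu\le(N+1)/n\le\mu_0$. Draw the targets independently and uniformly, with $z_i\in[T+\frac12,T+\frac32]$ and $z_j\in[U-\frac12,U+\frac12]$.

The *base action* sets the vertices to $0$ and the additional items to $U$. It is feasible, so throughout the cube
$$R^2\le\frac{(T+3/2)^2}a+\frac14\le\frac{25}{64}\rho^2+\frac14\le\rho^2.$$

*Step 2: the exact projection reveals the answer.* Relative to the base action, selecting a vertex lowers $nf$ by an amount in $[T,T+1]$. Removing the $l$th unit of item $j$ raises $nf$ by $z_j-U+l-\frac12$, which is uniform on $[l-1,l]$.

Each additional item thus has, in expectation, $2\theta$ units of cost at most $2\theta$. By the law of large numbers, with probability tending to one we can remove $\lceil\theta M\rceil$ units at a total cost of at most $4\theta^2M\le NT/8$. After this removal, every independent set is feasible.

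In the yes case, on this event, $x^I$ improves on the base action by at least $\frac34NT$ in $nf$. It selects at least $\frac34NT/(T+1)\ge\frac38N$ vertices, so
$$\ell(x^I)\ge\tfrac38\theta M.$$
In the no case, it selects at most $N/8$ vertices. Removal costs are almost surely positive, so it removes no more units than necessary, and
$$\ell(x^I)\le\tfrac18\theta M+1.$$

*Step 3: an accurate mapping reveals it too.* Let $d=x'-x^I$. Since $d$ is integer and $n\le2M$,
$$|\ell(x')-\ell(x^I)|\le2M\min\{\|d\|^2,\|d\|\}.$$
The assumed guarantee gives $\mathbb E\|d\|^2\le c'\max\{\theta,\theta^2\}$ with $c'=2200c$. Use the first term of the minimum when $\theta\le1$, and the second term with Jensen's inequality otherwise. For $c'\le1$, this yields
$$\mathbb E|\ell(x')-\ell(x^I)|\le2\sqrt{c'}\,\theta M.$$
For a small enough absolute constant $c$, Markov's inequality bounds this difference by $\theta M/10$ with probability at least $\frac9{10}$.

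Comparing $\ell(x')$ with $\theta M/4$ therefore decides the gap problem with probability at least $\frac23$ for large $N$. The digits of the target can be sampled as the mapping reads them, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

The vertex mapping fits this input model. By the proof of Proposition 1(b), its output depends on the target only through $y$, which changes across at most exponentially many hyperplanes. Truncating a uniform target to polynomially many digits therefore changes the output with exponentially small probability.
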